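# Sharp Thresholds for Identifying Domain Words in Gaussian Group-Sparse Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-sparse transfer learning adapts word embeddings from a large proxy corpus to a small gold corpus, and is used to reveal which words changed meaning. We determine how much data is needed to find these words in a Gaussian model. There are $d$ words with isotropic Gaussian embeddings of dimension $\log d\ll r\ll d$. At most $d^\beta$ of them are partially resampled, and both co-occurrence matrices are observed in entrywise Gaussian noise. Provided the pooled signal-to-noise ratio stays away from the spectral threshold, we obtain the identification boundary with its exact constant and the optimal exponent of the Hamming error. The lower bound holds for all procedures, and a polynomial-time rule that knows the model parameters attains it. Identification can succeed when the gold data reveal almost nothing about the new meaning of any word. When $r\gg\sqrt{d\log d}$, it can succeed even though neither embedding matrix can be estimated better than trivially from both corpora together.

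## 1. Introduction

Specialized fields reuse ordinary words in unusual ways, so embeddings trained on general text must be adapted before they are applied to such a field. Xu et al. (2021) model this by assuming that the embedding matrices of the source (*proxy*) and target (*gold*) domains differ in only $s$ of their $d$ rows. They estimate the gold matrix with a group-sparse penalty and bound its error, with emphasis on the regime of $n_p\gg d^2$ proxy observations. In their Wikipedia experiment, they then rank words by how far their embeddings moved, in order to identify the *domain words*.

This route to the domain words passes through accurate estimates of both embedding matrices. The list of domain words is a much smaller object than either matrix. How far can the two data requirements be lowered if the list is all that we want?

We answer this question for Gaussian embeddings observed entrywise in Gaussian noise, where the old and new embeddings of a domain word have correlation $\rho<1$. Let $\theta_p=2n_p/(\sigma_p^2d)$ and $\theta_g=2n_g/(\sigma_g^2d)$ be the signal-to-noise ratios of the two corpora, and let $\theta=\theta_p+\theta_g$. The problem is governed by

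$$
\mu^2=\begin{cases}\dfrac{\theta_p\theta_g}{1-\theta}\cdot\dfrac{r^2}{d}&\text{if }\theta<1,\\[3mm]
\dfrac{\theta_p\theta_g}{\theta}\Big(1-\dfrac1\theta\Big)^2r&\text{if }\theta>1.\end{cases}\tag{1}
$$

Suppose that $\log d\ll r\ll d$, that $s=\lfloor d^\beta\rfloor$, and that $\theta$ stays away from 1. We prove that the boundary is

$$(1-\rho)^2\mu^2=2\log(d/s).$$

Above it by any constant factor, an efficient rule makes $o(s)$ mistakes. Below it by any constant factor, no procedure has asymptotically smaller worst-case error than returning the empty list.

This has three consequences in our model.

- The proxy requirement falls from $n_p/\sigma_p^2\gg d^2$ to $n_p/\sigma_p^2>d/2$, at a constant-factor cost in gold data. Below $d/2$, the gold requirement jumps by an unbounded factor.
- For fixed $\theta_p>1$, the gold requirement is of order $\theta_g\asymp(\log d)/r$. This is smaller by a factor $r/\log d$ than what it takes to learn a constant fraction of one word's new meaning.
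- For $r\gg\sqrt{d\log d}$, exact identification is possible in part of the region $\theta<1$, where all estimators of the embeddings are asymptotically trivial.

The lower bound is the harder direction, because the likelihood integrates over $dr$ poorly determined parameters and we need to control polynomially small error probabilities. We move the correlation of one word continuously from 1 to $\rho$. Integration by parts under the posterior then replaces the derivative of the log-likelihood by an explicit Gaussian bilinear form of variance $(1+o(1))\mu^2$.

**Related work.** The closest work is Xu et al. (2021), whose extended version also treats local minima. Its guarantees concern estimation. Zheng (2025) identifies shifted vertices in two random dot product graphs by aligning consistent embeddings and testing the displacements. Recent work on transfer in low-rank models addresses denoising (Chen et al., 2026) and clustering (Chakraborty & Nandy, 2026). We know of no earlier sharp threshold for identifying the changed rows.

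Comparing a word's representations by an inner product is an established heuristic for semantic change, both for raw co-occurrence vectors (Gulordava & Baroni, 2011) and for aligned embeddings (Hamilton et al., 2016). Our statistic is a weighted inner product of this kind.

The point $\theta=1$ is the spectral threshold of spiked random matrices (Baik et al., 2005; Benaych-Georges & Nadakuditi, 2011). Pourkamali et al. (2023) study estimation on both sides of it at sublinear rank. The matrix that we invert below the threshold, and the factor $1/(1-\theta)$, are familiar from weak detection (El Alaoui et al., 2017; Chung & Lee, 2018; Jung et al., 2020).

Our Hamming exponent has the form known for Gaussian variable selection (Ji & Jin, 2012; Butucea et al., 2018). What is new is that (1) is the effective signal strength, for every procedure. Our lower bound replaces a random variable by a smaller one having the same correlations with functions of the data. This resembles the certificates that Sohn & Wein (2025) use for low-degree polynomials, although ours applies to all functions.

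## 2. Problem Formulation

We first specify the embeddings and observations, and then the identification task.

**Notation.** We write $U^j$ for row $j$ of $U$, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. A $\mathrm{GOE}(d)$ matrix is symmetric, with independent $N(0,1/d)$ entries above the diagonal and $N(0,2/d)$ entries on it. Limits are as $d\to\infty$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $d^{-\omega(1)}$. A matrix is $o(1)$ if its operator norm is.

**Embeddings.** Let $U_p^*,\Xi\in\mathbb R^{d\times r}$ be independent, with i.i.d. $N(0,1/d)$ entries. The unknown set of domain words is $J\subseteq[d]$, with $|J|\le s$. For a fixed $\rho\in(-1,1)$, set

$$
U_g^{*j}=\begin{cases}U_p^{*j}&j\notin J,\\ \rho\,U_p^{*j}+\sqrt{1-\rho^2}\,\Xi^j&j\in J.\end{cases}\tag{2}
$$

Thus $\Delta^*=U_g^*-U_p^*$ is row-sparse, and $\Xi^j$ is the new part of the meaning of word $j$. Write $\Theta_a^*=U_a^*U_a^{*T}$ for $a\in\{p,g\}$.

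**Observations.** We observe

$$Y_a=\sqrt{\theta_a}\,\Theta_a^*+W_a,\qquad a\in\{p,g\},\tag{3}$$

where $W_p,W_g$ are $\mathrm{GOE}(d)$, independent of each other and of the embeddings.

This is the basis-matrix design that Xu et al. (2021) use for word embeddings, with Gaussian noise. To see this, scale the basis matrices by $d$ and use each equally often, so that $\|\mathcal A_a(Z)\|^2/n_a=\|Z\|_F^2$. Averaging and symmetrizing $n_a$ observations with noise variance $\sigma_a^2$ gives the sufficient statistic (3), with $\theta_a=2n_a/(\sigma_a^2d)$.

**Identification.** The risk of a procedure $\widehat J$ and the optimal risk are

$$\mathcal R(\widehat J)=\max_{|J|\le s}\mathbb E\,|\widehat J\,\triangle\,J|,\qquad \mathcal R^*=\inf_{\widehat J}\mathcal R(\widehat J).$$

Procedures may use $r,s,\rho,\theta_p,\theta_g$. Throughout, we assume

$$\log d\ll r\ll d,\qquad s=\lfloor d^\beta\rfloor\ \text{ for a fixed }\beta\in(0,1).$$

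## 3. Naïve Approaches

Neither corpus alone carries information about $J$, since neither marginal law in (3) depends on $J$. We examine two natural ways of combining them.

### 3.1. Estimating the Embeddings

The first is to estimate the embeddings and read off the changes. The next result says when such estimates cannot be informative.

**Theorem 1.** *(a) Let $j\in J$. Even given $J$, $U_p^*$ and all other rows of $U_g^*$, every estimator satisfies*

$$\mathbb E\|\widehat\Xi^j-\Xi^j\|^2\ge\frac{\mathbb E\|\Xi^j\|^2}{1+2\theta_g}.$$

*(b) Suppose $\theta\to\theta_*<1$. For $a\in\{p,g\}$, even given $J$, every estimator satisfies*

$$\mathbb E\|\widehat\Theta_a-\Theta_a^*\|_F^2\ge(1-o(1))\,\mathbb E\|\Theta_a^*\|_F^2 .$$

Both parts are versions of known facts: (a) is a van Trees inequality, and (b) reflects the spectral threshold. Short proofs are in Appendix B.

### 3.2. Ranking by Displacement

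The second is to flag the words whose fitted embeddings move the most. We analyze an oracle version of this approach.

Let $V_j$ be $U_g^*$ without row $j$. Let $y_j,y_j'\in\mathbb R^{d-1}$ be column $j$ of $\sqrt d\,Y_p$ and of $\sqrt d\,Y_g$, without the diagonal entry. The residual of word $j$ is

$$e_j=y_j'-\sqrt{\theta_gd}\;V_j(U_p^{*j})^T .$$

A *displacement rule* decides whether to flag $j$ from $(e_j,V_j)$ alone. For example, it may fit $e_j\approx V_j\delta$ with penalty $\lambda\|\delta\|$ or $\lambda\|\delta\|^2$, and then threshold $\|\delta\|$. These are one-row analogues of the penalties of Xu et al. (2021) and Dingwall & Potts (2018). The class does not include their jointly optimized programs.

**Theorem 2.** *If $\theta_g\ll\sqrt{(\log d)/r}$, every displacement rule has risk at least $(1-o(1))s$.*

The proof is in Appendix B. Such rules ignore the direction of the displacement. A vector that turns while keeping its length must move against its old direction, and the proxy corpus carries information about that direction.

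## 4. Optimal Identification

We now give a rule that uses this information, describe the changes it tolerates, and show that it cannot be improved.

### 4.1. Identification Procedure

Pool the corpora into $(\sqrt{\theta_p}Y_p+\sqrt{\theta_g}Y_g)/\sqrt\theta$, and let $S^{(j)}$ be this matrix without row and column $j$. Define a matrix $H_j$ and a scalar $m$ as follows.

- If $\theta<1$, let $H_j=\big((1+\theta)I-\sqrt\theta\,S^{(j)}\big)^{-1}$ and $m=1/(1-\theta)$.
- If $\theta>1$, let $H_j$ be the projection onto the top $r$ eigenvectors of $S^{(j)}$, and $m=1-1/\theta$.

Put $\tau=\sqrt{\theta_p\theta_g}$ and $\nu=2\log(d/s)/(1-\rho)^2$. The rule is

$$
T_j=\frac{y_j^TH_jy_j'}{\tau mr},\qquad
\widehat J=\{j:T_j<1-(1-\rho)t\},\qquad t=\frac12+\frac{\nu}{2\mu^2}.\tag{4}
$$

The score $T_j$ estimates the correlation between the two embeddings of word $j$. It needs one inversion or eigendecomposition and no alignment.

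### 4.2. Admissible Changes

The guarantee for (4) does not need the changes to be Gaussian.

**Definition 1.** *Let $U_p^*$ be Gaussian as above. A sequence of gold matrices $U_g^*$ is admissible if the embeddings are independent of the noise, $U_g^*$ agrees with $U_p^*$ outside a fixed set $J$ with $|J|\le s$, and w.o.p., uniformly over $j\in J$,*

$$\|\Delta^*\|=o(1),\qquad \|U_g^{*j}\|^2\le(1+o(1))\frac rd,\qquad\langle U_g^{*j},U_p^{*j}\rangle\le(\rho+o(1))\frac rd .$$

Subject to these conditions, the new rows may be chosen adversarially after seeing $U_p^*$. Model (2) is admissible, and our lower bound shows that it is least favorable.

### 4.3. Main Result

**Theorem 3.** *In model (2)–(3), suppose that $\theta\to\theta_*\in[0,\infty]\setminus\{1\}$ and*

$$\frac{(1-\rho)^2\mu^2}{2\log d}\to\gamma\in[0,\infty].$$

*(i) If $\gamma<1-\beta$, then $\mathcal R^*=(1-o(1))s$.*

*(ii) If $1-\beta<\gamma<\infty$, then*

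$$\mathcal R^*=s\cdot d^{-(\gamma-1+\beta)^2/(4\gamma)+o(1)}.$$

*(iii) If $\gamma=\infty$, then $\mathcal R^*\le d^{-\omega(1)}$.*

*Rule (4) attains the upper bounds in (ii) and (iii), and does so for every admissible sequence of changes.*

The upper bound is proved in Appendix C and the lower bound in Appendix D. In particular, the optimal expected number of mistakes tends to zero if $\gamma>(1+\sqrt\beta)^2$ and diverges if $\gamma<(1+\sqrt\beta)^2$.

As an example, take $r=\lfloor d^{3/4}\rfloor$ and $\theta_p=\theta_g=d^{-1/5}$. Then $\mu^2\asymp d^{1/10}$, so (4) returns exactly $J$ w.o.p. By Theorem 1, the zero estimator is asymptotically optimal for $\Theta_p^*$, for $\Theta_g^*$ and for every $\Xi^j$.

### 4.4. Application to Corpus Sizes

Solving for $\theta_g$ gives the amount of gold data that a given proxy corpus calls for.

**Corollary 1.** *Let $\theta_p\ne1$ be a positive constant, or let $\theta_p\to\infty$. Define*

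$$\theta_g^\star=\frac{\nu}{r(1-1/\theta_p)^2}\quad(\theta_p>1),\qquad\theta_g^\star=\frac{(1-\theta_p)\,\nu d}{\theta_pr^2+\nu d}\quad(\theta_p<1).$$

*For fixed $\epsilon\in(0,1)$, we have $\mathcal R^*/s\to0$ if $\theta_g=(1+\epsilon)\theta_g^\star$, and $\mathcal R^*/s\to1$ if $\theta_g=(1-\epsilon)\theta_g^\star$.*

*Table 1.* The gold threshold, up to a factor $1+o(1)$. The corresponding sample size is $n_g=\sigma_g^2d\,\theta_g^\star/2$.

| Proxy corpus | Rank | Threshold $\theta_g^\star$ |
|---|---|---|
| $\theta_p\to\infty$ | $\log d\ll r\ll d$ | $\nu/r$ |
| $\theta_p>1$ fixed | $\log d\ll r\ll d$ | $(1-1/\theta_p)^{-2}\,\nu/r$ |
| $\theta_p<1$ fixed | $\sqrt{d\log d}\ll r\ll d$ | $(1/\theta_p-1)\,\nu d/r^2$ |
| $\theta_p<1$ fixed | $\log d\ll r\ll\sqrt{d\log d}$ | $1-\theta_p$ |

The proxy-rich regime of Xu et al. (2021), at a constant noise level, has $\theta_p\gg d$ and falls in the first row. A proxy corpus with $\theta_p=10$ already needs less than 24% more gold data than an infinite one. In the last row, the domain words stay hidden until the two corpora jointly reach the spectral threshold.

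## 5. Conclusion

For isotropic Gaussian embeddings with $\log d\ll r\ll d$, and away from the spectral threshold, we have found the exact trade-off between proxy and gold data for identifying domain words. The task can be much cheaper than learning the embeddings, and an efficient rule is optimal. Our results do not describe the critical window $\theta\to1$, anisotropic embeddings, or the non-Gaussian noise of actual word counts.

## A. An Auxiliary Experiment

Our lower bounds use an experiment with $N=d+s$ unchanged background words and one test word.

Put $\bar\theta_a=\theta_aN/d$, $\bar\theta=\bar\theta_p+\bar\theta_g$ and $\eta=\sqrt{2/N}$. Let $U\in\mathbb R^{N\times r}$ have i.i.d. centered Gaussian entries of variance $1/N$, and let $W\sim\mathrm{GOE}(N)$. Let $x,\xi\in\mathbb R^r$, $z,z'\in\mathbb R^N$ and $\zeta,\zeta'\in\mathbb R$ be standard Gaussian. All of these are independent. For $c\in[-1,1]$, set $x'=cx+\sqrt{1-c^2}\,\xi$. The data $\mathcal D$ consist of

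$$
\begin{gathered}
S=\sqrt{\bar\theta}\,UU^T+W,\qquad y=\sqrt{\bar\theta_p}\,Ux+z,\qquad y'=\sqrt{\bar\theta_g}\,Ux'+z',\\
y_0=\tfrac\eta2\sqrt{\bar\theta_p}\,\|x\|^2+\zeta,\qquad y_0'=\tfrac\eta2\sqrt{\bar\theta_g}\,\|x'\|^2+\zeta'.
\end{gathered}
$$

We write $\mathbb E_c$ for expectation in this experiment.

**Lemma 1.** *(a) Fix $J$ with $|J|\le s$. There are matrices $M_p,M_g\in\mathbb R^{d\times N}$ with orthonormal rows, and a randomized function $(Y_p,Y_g)$ of $S$, such that $U_a^*=\sqrt{N/d}\,M_aU$ and $(Y_p,Y_g)$ follow model (2)–(3).*

*(b) Fix $j$ and $J_0\not\ni j$ with $|J_0|\le s$. A single randomized function of $\mathcal D$ has the law of $(Y_p,Y_g)$ under $J=J_0$ when $c=1$, and under $J=J_0\cup\{j\}$ when $c=\rho$.*

*Proof.* Draw an independent $W'\sim\mathrm{GOE}(N)$ and set

$$S_p=\frac{\sqrt{\theta_p}S+\sqrt{\theta_g}W'}{\sqrt\theta},\qquad S_g=\frac{\sqrt{\theta_g}S-\sqrt{\theta_p}W'}{\sqrt\theta}.$$

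Then $S_a=\sqrt{\bar\theta_a}\,UU^T$ plus $\mathrm{GOE}(N)$ noise, and the two noise matrices are independent.

(a) Assign each $i\in J$ its own spare index $i'>d$. Let $M_p$ select the first $d$ coordinates. Let $M_g$ do the same, except that for $i\in J$ its row $i$ has entry $\rho$ at $i$ and entry $\sqrt{1-\rho^2}$ at $i'$. Take $Y_a=\sqrt{N/d}\,M_aS_aM_a^T$. The signal is $\sqrt{\theta_a}\,\Theta_a^*$, and the noise is $\mathrm{GOE}(d)$ by orthogonal invariance.

(b) Border $S_p$ with the column $y/\sqrt N$ and the corner entry $\eta y_0$. Border $S_g$ likewise with $y'/\sqrt N$ and $\eta y_0'$. This appends a word whose two embeddings are $x/\sqrt N$ and $x'/\sqrt N$, with the correct noise variances. Now apply the construction in (a) to $J_0$, with the appended index serving as word $j$. □

Since $N/d\to1$, the bars affect neither $\theta_*$ nor $\gamma$. We omit them whenever we work in this experiment. Define

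$$\Theta=UU^T,\qquad E=U^TU-I,\qquad A=(1+\theta)I-\sqrt\theta\,S,\qquad a=\sqrt{\theta_p}\,x,\qquad b=\sqrt{\theta_g}\,x'.$$

Let $p$ be the joint density of $(U,x,\xi,\mathcal D)$. The terms of $\log p$ that involve $U$ are

$$-\tfrac N2\|U\|_F^2-\tfrac N4\|S-\sqrt\theta\,UU^T\|_F^2-\tfrac12\|y-Ua\|^2-\tfrac12\|y'-Ub\|^2 .$$

When differentiating, we hold the data fixed and regard $z,z',\zeta,\zeta'$ as functions of the data and the latent variables. This gives

$$\nabla_U\log p=-N(AU+\theta UE)+za^T+z'b^T,\qquad\nabla_x\log p=-x+h+ch',\tag{5}$$

where

$$h=\sqrt{\theta_p}\,(U^Tz+\eta\zeta x),\qquad h'=\sqrt{\theta_g}\,(U^Tz'+\eta\zeta'x')$$

are the gradients of the log-likelihood in $x$ and in $x'$.

For a vector field $F$ that is polynomial in the latent variable being differentiated, integration by parts gives

$$\mathbb E\big[\langle F,\nabla\log p\rangle+\operatorname{div}F\;\big|\;\mathcal D\big]=0.\tag{6}$$

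There are no boundary terms, because the prior is Gaussian and the likelihood is bounded.

## B. Proofs of Theorems 1 & 2

*Proof.* (Theorem 1) (a) Let $\xi=\sqrt d\,(\Xi^j)^T$ and $x'=\sqrt d\,(U_g^{*j})^T$. Only row and column $j$ of $Y_g$ involve $\xi$. As in (5), the gradient of the joint log-density in $\xi$ is

$$g=-\xi+\sqrt{(1-\rho^2)\theta_g}\,\big(V_j^Tz'+\sqrt{2/d}\,\zeta'x'\big),$$

where $z',\zeta'$ are the standardized noises in that column. Hence

$$\mathbb E\|g\|^2=r+(1-\rho^2)\theta_gr(1+1/d)\le r(1+2\theta_g).$$

Integration by parts gives $\mathbb E\langle\widehat\xi-\xi,g\rangle=r$ for every estimator with finite risk. By Cauchy–Schwarz, $\mathbb E\|\widehat\xi-\xi\|^2\ge r/(1+2\theta_g)$.

(b) The conditional mean is the optimal estimator, and $\mathbb E\|\Theta_a^*\|_F^2=(1+o(1))r$. By Lemma 1(a) and Jensen's inequality, it suffices to show that $\mathbb E\|\mathbb E[\Theta\mid S]\|_F^2=o(r)$.

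Integrating by parts under the law of $U$ given $S$ gives

$$\mathbb E[(AU+\theta UE)U^T\mid S]=(r/N)I .$$

Take $c_0$ from Lemma 6(b). Let $R=A^{-1}$ if $A\succeq c_0I$, and $R=0$ otherwise. Then

$$\mathbb E[\Theta\mid S]=\mathbb E\big[(I-RA)\Theta+(r/N)R-\theta RUEU^T\;\big|\;S\big].$$

By Lemma 6, w.o.p. the first matrix vanishes and the other two have Frobenius norm $O(r/\sqrt N)$. All three have polynomially bounded fourth moments. The required second moment is therefore $O(r^2/N)=o(r)$. □

*Proof.* (Theorem 2) The law of $V_j$ does not depend on $J$. Given $V_j$, the residual $e_j$ is standard Gaussian if $j\notin J$. If $j\in J$, it is centered Gaussian with covariance $I+\Sigma$, where $\Sigma=2(1-\rho)\theta_gV_jV_j^T$.

W.o.p. $\|V_j\|\le2$. On this event, the likelihood ratio has null second moment

$$\det(I-\Sigma^2)^{-1/2}=e^{O(r\theta_g^2)}=d^{o(1)}.$$

Let $\alpha_j$ be the probability of flagging $j$ when $j\notin J$. By Cauchy–Schwarz, the probability of flagging $j$ when $j\in J$ is at most $d^{o(1)}\sqrt{\alpha_j}+o(1)$.

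If $\sum_j\alpha_j>s$, the risk exceeds $s$ at $J=\emptyset$. Otherwise at least $d/2$ words have $\alpha_j\le2s/d$. Let $J$ consist of $s$ of these words. Each is then missed with probability $1-o(1)$. □

## C. Proof of the Upper Bound in Theorem 3

Model (2) is admissible. Indeed, the nonzero rows of $\Delta^*$ form a Gaussian matrix of norm $O((\sqrt s+\sqrt r)/\sqrt d)$ w.o.p. (Davidson & Szarek, 2001). The two row conditions follow from Lemma 5 and $r\gg\log d$.

Consider any admissible sequence and any sequence of indices $j$. Since both are arbitrary, the bounds below are uniform in $j$, and also in $J$ under model (2).

Let $U,V$ be $U_p^*,U_g^*$ without row $j$, and let $x,x'$ be $\sqrt d$ times the deleted rows. Then

$$y_j=\sqrt{\theta_p}\,Ux+z,\qquad y_j'=\sqrt{\theta_g}\,Vx'+z',\qquad S^{(j)}=\sqrt\theta\,(UU^T+P)+W,$$

where $P=(\theta_g/\theta)(VV^T-UU^T)=o(1)$ w.o.p. The standard Gaussian vectors $z,z'$ are independent of each other, of the embeddings and of $W$.

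Write $H=H_j$. Lemma 6 and $V=U+o(1)$ show that w.o.p. $\|H\|=O(1)$ and each of $U^THU$, $U^THV$, $V^THV$ equals $mI+o(1)$. Also, w.o.p. $\|x\|^2=(1+o(1))r$ and $\|x'\|^2\le(1+o(1))r$. Condition on embeddings and $W$ for which these estimates, Lemma 6 and Definition 1 all hold. Then

$$T_j=\frac{\langle x,x'\rangle}r+o(1)+\frac X{\tau mr},\qquad X=\sqrt{\theta_p}\,x^TU^THz'+\sqrt{\theta_g}\,z^THVx'+z^THz'.$$

The first term is $1+o(1)$ if $j\notin J$, and at most $\rho+o(1)$ if $j\in J$. The variable $X$ is centered, with variance

$$\theta_p\|HUx\|^2+\theta_g\|HVx'\|^2+\|H\|_F^2\le(1+o(1))v^2 .$$

Here $v^2=md$ if $\theta<1$, because the first two terms are $O(r)$. If $\theta>1$, then $H^2=H$, and $v^2=(\theta m+1)r=\theta r$. In both cases $\tau mr/v=\mu$ and $v^2\gg\log d$.

The quadratic part of $X$ has bounded operator norm. So for $u=O(\log d)$, Lemma 5 gives

$$\mathbb P\big(\pm X>(1+o(1))v\sqrt{2u}\big)\le e^{-u}.$$

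In case (ii), the threshold satisfies $t\to t_*=(\gamma+1-\beta)/(2\gamma)\in(\frac12,1)$. An unchanged word is therefore flagged with probability at most $d^{-\gamma t_*^2+o(1)}$, and a domain word is missed with probability at most $d^{-\gamma(1-t_*)^2+o(1)}$. Summing over words proves the upper bound, since

$$1-\gamma t_*^2=\beta-\gamma(1-t_*)^2=\beta-\frac{(\gamma-1+\beta)^2}{4\gamma}.\tag{7}$$

In case (iii), $t\to\frac12$ and $\mu^2\gg\log d$, so both error probabilities are $d^{-\omega(1)}$. In case (i), the empty list has risk $s$. □

## D. Proofs of the Lower Bound in Theorem 3 & Corollary 1

We work in the experiment of Appendix A and assume $\gamma<\infty$. The model is symmetric in the two corpora, so we may take $\theta_g\le\theta_p$. Put $\gamma_0=\gamma/(1-\rho)^2$, so that $\mu^2/2=(\gamma_0+o(1))\log d$. From (1),

$$\tau=O\big(\sqrt{d\log d}/r\big)\ \text{ if }\theta_*<\infty,\qquad\theta_g=O\big((\log d)/r\big)\ \text{ if }\theta_*>1.\tag{8}$$

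Let $\phi(\mathcal D)\in[0,1]$ be a test. The function $\Psi(x,x')=\mathbb E[\phi\mid x,x']$ is smooth, with derivatives of polynomial growth. The Gaussian interpolation formula (Price, 1958) states that

$$\frac{d}{dc}\mathbb E_c\Psi=\sum_k\mathbb E_c\,\partial_{x_k}\partial_{x_k'}\Psi .$$

Given $U$, the likelihood is a factor depending on $x$ times a factor depending on $x'$. Hence $\mathbb E_c\phi$ is continuous on $[-1,1]$, and in the interior

$$\frac d{dc}\mathbb E_c\phi=\mathbb E_c\big[\phi\,\langle h,h'\rangle\big].\tag{9}$$

Our aim is to replace $\langle h,h'\rangle$ in (9) by a variable of the smallest possible variance.

**Negligible terms.** Call $Z$ *negligible* if, uniformly in $c$, we have $\mathbb EZ^2\le d^{O(1)}$ and $Z=o(\log d)$ w.o.p. Then, uniformly over tests,

$$|\mathbb E_c[\phi Z]|\le o(\log d)\,\mathbb E_c\phi+d^{-\omega(1)}.\tag{10}$$

Write $X\equiv X'$ if $\mathbb E_c[X-X'-Z\mid\mathcal D]=0$ for some negligible $Z$.

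Every remainder below is bounded by a fixed-degree polynomial in the norms of the underlying Gaussian variables, with coefficients $d^{O(1)}$. The second-moment condition is therefore automatic.

For a matrix $B$ that depends on $(U,S)$, abbreviate

$$[B]=\tau\,z^TBz'.$$

Since $z,z'$ are independent of $(U,S)$, Lemma 5 shows that

$$[B]\text{ is negligible if w.o.p. }\ \tau\|B\|_F=o(\sqrt{\log d})\ \text{ and }\ \tau\|B\|=o(1).\tag{11}$$

Fix a sequence $\Lambda$ with $\log d\ll\Lambda\ll\sqrt{r\log d}$. A standard normal variable is $O(\sqrt\Lambda)$ w.o.p. If $\theta_*<\infty$, then (8) gives

$$\tau\Lambda\sqrt{r/N}=o(\log d).\tag{12}$$

The three terms of $\langle h,h'\rangle$ that contain $\zeta$ or $\zeta'$ are $O(\tau\Lambda\sqrt{r/N})$ w.o.p. Consequently,

$$\langle h,h'\rangle\equiv[\Theta]\qquad\text{if }\theta_*<\infty.\tag{13}$$

**Lemma 2.** *Suppose $\theta_*<\infty$. Let $C,C'$ be symmetric matrices that depend only on $S$ and have operator norms bounded by a constant. Let $(\Phi,\Gamma)$ be either*

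$$(C'U,\ rC')\qquad\text{or}\qquad\big(UE,\ (\operatorname{tr}E)I+(r+1)\Theta\big).$$

*Then $[C(AU+\theta UE)\Phi^T]\equiv[C\Gamma/N]$. The same holds with both bracketed matrices transposed.*

*Proof.* In both cases $\Gamma_{il}=\sum_k\partial\Phi_{lk}/\partial U_{ik}$. For the second pair, this follows from $\partial E_{k'k}/\partial U_{ik}=\delta_{k'k}U_{ik}+U_{ik'}$.

Apply (6) in the variable $U$ to the field $F=Czz'^T\Phi$. Recall that $z=y-Ua$ and $z'=y'-Ub$. By (5),

$$
\begin{aligned}
\langle F,\nabla_U\log p\rangle&=-Nz^TC(AU+\theta UE)\Phi^Tz'+(z^TCz)(z'^T\Phi a)+(z^TCz')(z'^T\Phi b),\\
\operatorname{div}F&=-(\operatorname{tr}C)(z'^T\Phi a)-z^TC\Phi b+z^TC\Gamma z'.
\end{aligned}
$$

Add the two lines and multiply by $\tau/N$. This gives the claim, with remainder

$$Z=\frac\tau N\Big\{(z^TCz-\operatorname{tr}C)(z'^T\Phi a)+(z^TCz')(z'^T\Phi b)-z^TC\Phi b\Big\}.$$

The vectors $z,z'$ are independent of $(C,\Phi,a,b)$. W.o.p. $\|\Phi\|=O(1)$ and $\|a\|,\|b\|=O(\sqrt r)$. By Lemma 5, w.o.p. the two centered quadratic forms are $O(\sqrt{N\Lambda})$ and the three linear forms are $O(\sqrt{r\Lambda})$. Thus $Z=O(\tau\Lambda\sqrt{r/N})$, which is negligible by (12).

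Exchanging $(z,a)$ with $(z',b)$ proves the transposed statement. □

**Lemma 3.** *There is a random variable $G\equiv\langle h,h'\rangle$ such that, uniformly in $c$ and over bounded $\lambda\in\mathbb R$,*

$$\log\mathbb E_ce^{\lambda G}\le(\lambda^2\gamma_0+o(1))\log d .$$

*Proof.* We will find $G$ that, given $(U,S)$, is a bilinear form in the independent standard Gaussian vectors $(x,z)$ and $z'$. W.o.p. its conditional variance will be $(1+o(1))\mu^2$ and its matrix will be $o(1)$. Setting $G=0$ on the exceptional event is a negligible change, and Lemma 5 then gives the stated bound.

*Case 1: $\theta_*<1$.* Let $R=A^{-1}$ if $A\succeq c_0I$, and $R=0$ otherwise. By Lemma 6(b), $RA=I$ w.o.p. Apply Lemma 2 first with $(C,\Phi)=(R,U)$, and then with $(C,\Phi)=(R^2,UE)$:

$$[\Theta]\equiv\tfrac rN[R]-\theta\,[RUEU^T],\qquad [RUEU^T]\equiv[B],$$

where

$$B=R^2\Big(\frac{\operatorname{tr}E}NI+\frac{r+1}N\Theta-\theta\,UE^2U^T\Big).$$

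W.o.p. $\|E\|=O(\sqrt{r/N})$. So the first term of $B$ has operator norm $O((r/N)^{3/2})$. The other two have operator norm $O(r/N)$ and rank at most $r$. It follows that

$$\|B\|=O(r/N),\qquad\|B\|_F=O(\sqrt r\cdot r/N).$$

By (8), $\tau r/N=O(\sqrt{(\log d)/d})$. Since $r\ll d$, (11) shows that $[B]$ is negligible.

By (13), we may take $G=(r/N)[R]$. Its matrix is $o(1)$, and by Lemma 6(b) its variance is

$$\tau^2(r/N)^2\|R\|_F^2=(1+o(1))\,\tau^2r^2m/N=(1+o(1))\mu^2 .$$

*Case 2: $1<\theta_*<\infty$.* Now $\tau=O(\sqrt{(\log d)/r})$. By (11), $[B]$ is negligible whenever w.o.p. $\|B\|=O(1)$ and $\|B\|_F=o(\sqrt r)$.

Let $\Pi$ be the projection onto the top $r$ eigenvectors of $S$. If $A\succeq c_0I$ on the range of $I-\Pi$, let $R$ invert $A$ on that range and vanish on the range of $\Pi$. Otherwise let $R=0$. By Lemma 6(c), $RA=I-\Pi$ w.o.p.

For $C'\in\{I,\Pi\}$, Lemma 2 gives

$$[(I-\Pi)\Theta C']\equiv\big[\tfrac rNRC'-\theta RUEU^TC'\big]\equiv0,$$

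since the middle matrix has Frobenius norm $O(r/\sqrt N)=o(\sqrt r)$. The transposed statement gives $[\Theta(I-\Pi)]\equiv0$. By Lemma 6(c), $\Pi\Theta\Pi-m\Pi$ is $o(1)$, and its rank is at most $r$. Together with (13), these facts give

$$\langle h,h'\rangle\equiv[\Theta]\equiv[\Theta\Pi]\equiv[\Pi\Theta\Pi]\equiv m[\Pi].\tag{14}$$

To obtain a second representative, apply (6) in the variable $x$ to the field $f=\sqrt{\theta_g}\,U^T\Pi z'$. Its divergence is $-c\,\theta_g\operatorname{tr}(\Theta\Pi)$, so

$$\langle f,h\rangle\equiv\langle f,x\rangle-c\big(\langle f,h'\rangle-\theta_g\operatorname{tr}(\Theta\Pi)\big).$$

By (12), the left side differs negligibly from $[\Theta\Pi]$. The last parenthesis equals

$$\theta_g\big(z'^T\Theta\Pi z'-\operatorname{tr}(\Theta\Pi)\big)+\theta_g\eta\zeta'\,x'^TU^T\Pi z'.$$

W.o.p. this is $O(\theta_g\sqrt{r\Lambda})=o(\theta_gr)$, which is negligible by (8). Hence $\langle h,h'\rangle\equiv\langle f,x\rangle$.

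Average this representative and the one in (14), with weights $m$ and $1-m=1/\theta$:

$$G=m\sqrt{\theta_g}\;x^TU^T\Pi z'+\frac{m\tau}\theta\,z^T\Pi z'.$$

Its matrix has norm $O(\sqrt{\theta_g})=o(1)$. Since $\theta_p/\theta\to1$, its variance is

$$\theta_grm^2\big(m+\theta_p/\theta^2+o(1)\big)=(1+o(1))\mu^2 .$$

*Case 3: $\theta_*=\infty$.* Apply (6) in the variable $x$ to the field $h'$, for which

$$\operatorname{div}_xh'=c\big(-\theta_g\|U\|_F^2+\sqrt{\theta_g}\,\eta r\zeta'-\theta_g\eta^2\|x'\|^2\big).$$

This shows that $\langle h,h'\rangle$ has the same conditional mean given $\mathcal D$ as

$$\sqrt{\theta_g}\,x^TU^Tz'+\sqrt{\theta_g}\,\eta\zeta'\big(\langle x,x'\rangle-cr\big)-c\big(\|h'\|^2-\theta_g\|U\|_F^2-\theta_g\eta^2\|x'\|^2\big).$$

This expression does not involve $\theta_p$. W.o.p. its second term is $O(\Lambda\sqrt{\theta_gr/N})$. Its third term is $o(\theta_gr)$, because $\|h'\|^2/\theta_g$ and $\|U\|_F^2$ are both $(1+o(1))r$. Both terms are negligible by (8).

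Take $G$ to be the first term. Its matrix is $o(1)$, and its variance is $(1+o(1))\theta_gr=(1+o(1))\mu^2$. □

The next lemma says that the probability of any event can vary with $c$ no faster, on the polynomial scale, than under a Gaussian mean shift at speed $\mu$.

**Lemma 4.** *Fix $K>0$. For a test $\phi$, define*

$$L(c)=\frac{\log(1/\mathbb E_c\phi)}{\log d},\qquad\psi_\phi(c)=\sqrt{\min\{L(c),K\}}.$$

*Uniformly over $\phi$, $c$ and $c'$,*

$$|\psi_\phi(c)-\psi_\phi(c')|\le\sqrt{\gamma_0}\,|c-c'|+o(1).$$

*Proof.* The data have a positive density for every $c$. So either $\mathbb E_c\phi$ vanishes for all $c$, and there is nothing to prove, or it is positive for all $c$.

For $\lambda>0$, Jensen's inequality under the measure reweighted by $\phi$ gives

$$\pm\lambda\,\frac{\mathbb E_c[\phi G]}{\mathbb E_c\phi}\le\log\frac{\mathbb E_ce^{\pm\lambda G}}{\mathbb E_c\phi}.$$

Combine this with (9), (10) and Lemma 3. Whenever $L(c)\le K$, we obtain

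$$|L'(c)|\le L(c)/\lambda+\lambda\gamma_0+o(1),$$

uniformly for $\lambda$ in compact subsets of $(0,\infty)$.

Fix $\epsilon>0$ and choose $\lambda=\sqrt{(L(c)+\epsilon)/(\gamma_0+\epsilon)}$. For large $d$, this gives

$$|L'(c)|\le2\sqrt{(L(c)+\epsilon)(\gamma_0+\epsilon)}.$$

Hence $\sqrt{\min\{L,K\}+\epsilon}$ is $\sqrt{\gamma_0+\epsilon}$-Lipschitz. Since $\epsilon$ is arbitrary, the lemma follows. □

*Proof.* (Theorem 3, lower bound) Put each word in $J$ independently with probability $\pi=(s-s^{2/3})/d$. By Chebyshev's inequality, $|J\setminus\{j\}|\le s-1$ with probability $1-o(1)$. This event implies $|J|\le s$, so every procedure satisfies

$$\mathcal R(\widehat J)\ge\sum_{j=1}^d\mathbb P\big(j\in\widehat J\triangle J,\ |J\setminus\{j\}|\le s-1\big).$$

Condition on $J\setminus\{j\}$. By Lemma 1(b), the decision about word $j$ defines a test of $c=1$ against $c=\rho$. Writing $\alpha_0=\mathbb E_1\phi$ and $\alpha_1=\mathbb E_\rho(1-\phi)$, we obtain

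$$\mathcal R^*\ge(1-o(1))\inf_\phi\,(d\alpha_0+s\alpha_1).$$

We use Lemma 4 with $K=\gamma+1$, noting that $\sqrt{\gamma_0}\,(1-\rho)=\sqrt\gamma$.

(i) If $\alpha_0\ge s/d$, then $d\alpha_0\ge s$. Otherwise $\psi_\phi(1)\ge\sqrt{1-\beta}$, and hence

$$\psi_\phi(\rho)\ge\sqrt{1-\beta}-\sqrt\gamma-o(1).$$

The right side is bounded away from zero. So $\mathbb E_\rho\phi\to0$ uniformly over such tests, and $s\alpha_1=(1-o(1))s$.

(ii) If either error probability is at least $\frac12$, then $d\alpha_0+s\alpha_1\ge s/2$, which suffices. Otherwise, by continuity, $\mathbb E_c\phi=\frac12$ for some $c\in(\rho,1)$. At this point both $\psi_\phi$ and $\psi_{1-\phi}$ are $o(1)$. Applying Lemma 4 on $[c,1]$ and on $[\rho,c]$ gives

$$\psi_\phi(1)+\psi_{1-\phi}(\rho)\le\sqrt\gamma+o(1).$$

With $t_*$ as in Appendix C, it follows that

$$\alpha_0\ge d^{-\gamma t_*^2-o(1)}\qquad\text{or}\qquad\alpha_1\ge d^{-\gamma(1-t_*)^2-o(1)}.$$

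In either case, (7) gives the claimed bound. □

*Proof.* (Corollary 1) It suffices to consider subsequences along which $\theta$ and $\mu^2/\nu$ converge in $[0,\infty]$. Along these, $\gamma=(1-\beta)\lim\mu^2/\nu$.

If $\theta_p>1$, then $\theta_g\to0$ and $\mu^2/\nu\to1\pm\epsilon$, so Theorem 3 applies.

If $\theta_p<1$, then $\theta_g^\star<1-\theta_p$, and $\theta_g^\star$ solves $\mu^2=\nu$ in the first branch of (1). At $\theta_g=(1-\epsilon)\theta_g^\star$, we have $\theta_*<1$ and $\mu^2\le(1-\epsilon)\nu$, so Theorem 3(i) applies. At $\theta_g=(1+\epsilon)\theta_g^\star$, there are three possibilities.

- If $\theta_*<1$, then $\mu^2\ge(1+\epsilon)\nu$.
- If $\theta_*>1$, then $\theta_g$ is bounded away from zero, so $\gamma=\infty$.
- If $\theta_*=1$, add independent noise to the gold data to lower $\theta_g$ to $(1+\epsilon/2)\theta_g^\star$. This reduces to the first possibility, with $\epsilon/2$ in place of $\epsilon$.

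In each case Theorem 3 gives $\mathcal R^*/s\to0$. □

## E. Useful Lemmas

The first lemma is a standard variant of the inequality of Laurent & Massart (2000).

**Lemma 5.** *Let $g$ be a standard Gaussian vector, let $B$ be symmetric, and let $X=g^TBg-\operatorname{tr}B+w^Tg$. Its variance is $v^2=2\|B\|_F^2+\|w\|^2$. For $2|\lambda|\|B\|<1$ and $u>0$,*

$$\log\mathbb Ee^{\lambda X}\le\frac{\lambda^2v^2}{2(1-2|\lambda|\|B\|)},\qquad\mathbb P\big(\pm X>v\sqrt{2u}+2\|B\|u\big)\le e^{-u}.$$

*A bilinear form $g_1^TMg_2$ in independent standard Gaussian vectors has $v=\|M\|_F$ and $2\|B\|=\|M\|$.*

*Proof.* Diagonalize $B$. A coordinate with eigenvalue $b_i$ and linear coefficient $w_i$ contributes

$$-\lambda b_i-\tfrac12\log(1-2\lambda b_i)+\frac{\lambda^2w_i^2}{2(1-2\lambda b_i)}\le\frac{\lambda^2(2b_i^2+w_i^2)}{2(1-2|\lambda|\|B\|)}$$

to $\log\mathbb Ee^{\lambda X}$. Sum over coordinates and apply Chernoff's bound. □

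The second lemma extends to sublinear rank the fixed-rank calculations of Benaych-Georges & Nadakuditi (2011).

**Lemma 6.** *Let $N/d\to1$. Let $U\in\mathbb R^{N\times r}$ have i.i.d. centered Gaussian entries of variance $1/N$, and let $W\sim\mathrm{GOE}(N)$ be independent of $U$. Let $P$ be any symmetric random matrix that is $o(1)$ w.o.p. Set*

$$S=\sqrt\theta\,(UU^T+P)+W,\qquad A=(1+\theta)I-\sqrt\theta\,S,$$

*and let $\Pi$ be the projection onto the top $r$ eigenvectors of $S$. Suppose $\theta\to\theta_*\ne1$. There is a constant $c_0>0$ such that the following hold w.o.p.*

*(a) $\|U^TU-I\|=O(\sqrt{r/N})$.*

*(b) If $\theta_*<1$, then $A\succeq c_0I$, $\ U^TA^{-1}U=mI+o(1)$ and $\|A^{-1}\|_F^2=(m+o(1))N$.*

*(c) If $\theta_*>1$, then $U^T\Pi U=mI+o(1)$ and $\Pi UU^T\Pi=m\Pi+o(1)$. If also $\theta_*<\infty$, then $A\succeq c_0I$ on the range of $I-\Pi$.*

*The same conclusions hold if $U$ and $W$ are both scaled by $\sqrt{N/(N+1)}$.*

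*Proof.* We use two standard facts (Davidson & Szarek, 2001; Anderson et al., 2010, Chapter 2). W.o.p. $\|W\|\le2+o(1)$. For each fixed Lipschitz function $f$, w.o.p. $N^{-1}\operatorname{tr}f(W)$ is within $o(1)$ of the integral of $f$ against the semicircle law $\mathrm{sc}$. For $q>1$, that law satisfies

$$\int\frac{\mathrm{sc}(du)}{q+q^{-1}-u}=\frac1q,\qquad\int\frac{\mathrm{sc}(du)}{(q+q^{-1}-u)^2}=\frac1{q^2-1}.\tag{15}$$

Let $B$ be symmetric and independent of $U$, with $\|B\|=O(1)$. Apply Lemma 5 with $u=4r$ to each point of a $\frac14$-net of the unit sphere in $\mathbb R^r$ of size at most $9^r$. This gives, w.o.p.,

$$\big\|U^TBU-N^{-1}(\operatorname{tr}B)I\big\|=O(\sqrt{r/N}).\tag{16}$$

Taking $B=I$ proves (a). The rescaling in the last sentence of the lemma affects none of these facts.

(b) Let $A_0=(1+\theta)I-\sqrt\theta\,W$, so that $A_0\succeq((1-\sqrt\theta)^2-o(1))I$. Use (15) with $q=\theta_*^{-1/2}$, or use $A_0=I+o(1)$ if $\theta_*=0$. This gives

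$$N^{-1}\operatorname{tr}A_0^{-1}=1+o(1),\qquad N^{-1}\operatorname{tr}A_0^{-2}=m+o(1).$$

By (16), $Q_0:=U^TA_0^{-1}U=I+o(1)$. Hence $A_1:=A_0-\theta UU^T\succeq(1-\theta-o(1))A_0$. The Woodbury identity gives

$$U^TA_1^{-1}U=Q_0(I-\theta Q_0)^{-1}=mI+o(1).$$

The matrix $A_1^{-1}-A_0^{-1}$ has bounded norm and rank at most $r=o(N)$, so $\|A_1^{-1}\|_F^2=(m+o(1))N$. Finally, $A=A_1+o(1)$, and hence $A^{-1}=A_1^{-1}+o(1)$.

(c) If $\theta_*=\infty$, then $S/\sqrt\theta=UU^T+o(1)$. By (a) and the Davis–Kahan theorem, $\Pi=UU^T+o(1)$, which gives $U^T\Pi U=mI+o(1)$.

If $\theta_*<\infty$, let $\lambda=\sqrt\theta+1/\sqrt\theta$ and $Q=(\lambda I-W)^{-1}U$. By (15) and (16),

$$U^TQ=\theta^{-1/2}I+o(1),\qquad Q^TQ=(\theta-1)^{-1}I+o(1).$$

Therefore

$$(S-\lambda I)Q=-U+\sqrt\theta\,UU^TQ+o(1)=o(1).$$

By Weyl's inequality, all but the top $r$ eigenvalues of $S$ are at most $2+o(1)$. This proves the claim about $A$. Since $\lambda$ stays bounded away from 2, it also gives $(I-\Pi)Q=o(1)$. Both $\Pi$ and $Q$ have rank $r$, so $\Pi=(\theta-1)QQ^T+o(1)$. It follows that $U^T\Pi U=(1-1/\theta)I+o(1)$.

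In either case, the $r$ columns of $\Pi U$ lie in the $r$-dimensional range of $\Pi$ and have Gram matrix $mI+o(1)$. Hence $\Pi UU^T\Pi=m\Pi+o(1)$. □
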